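# A short convergence proof for the NACG method on uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Chen, Cao and Yang for their conjugate gradient method NACG. The objective is uniformly convex with a Lipschitz continuous gradient near a bounded level set, and standard Wolfe steps with $\sigma<1$ are taken along descent directions. The proof bounds each gradient by its components along two consecutive search directions. It needs neither sufficient descent nor the strong Wolfe conditions, and it also yields a linear rate. It covers the method as printed, whose acceleration step is inactive because of an apparent misprint. It also covers every acceleration along the search direction that keeps the Armijo decrease. If the misprint is corrected and no condition is placed on the accelerated point, the theorem is false, as a one-dimensional example shows.

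**Keywords:** Conjugate gradient; Wolfe line search; Uniformly convex function; Global convergence; Acceleration scheme

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable function $f$ with gradient $g$. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given a descent direction $d_k$, that is, $g_k^{\mathrm T}d_k<0$, a Wolfe line search [10] returns a point

$$z_k=x_k+\alpha_kd_k,\quad \alpha_k>0, \tag{2}$$

such that

$$f(z_k)\le f_k+\rho\alpha_kg_k^{\mathrm T}d_k, \tag{3}$$

$$g(z_k)^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k, \tag{4}$$

where $0<\rho\le\sigma<1$. The strong Wolfe conditions also require $|g(z_k)^{\mathrm T}d_k|\le\sigma|g_k^{\mathrm T}d_k|$.

Building on the conjugacy condition of Dai and Liao [6] and on quasi-Newton updates, Andrei [2], Deng and Wan [7], and Yao and Ning [11] formed $d_{k+1}$ from the three vectors $g_{k+1}$, $s_k$ and $y_k$. Chen, Cao and Yang [4] proposed a method of this type, NACG, and stated that $\|g_k\|\to0$ for uniformly convex $f$ [4, Theorem 3.1]. They bound $\|d_k\|$ and invoke a lemma by which $\sum\|d_k\|^{-2}=\infty$ implies $\liminf\|g_k\|=0$. They then pass to the full limit by convexity. The lemma is quoted without proof and assumes the strong Wolfe conditions, which NACG does not impose. We know of no other proof for this method.

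For related methods, the shortest argument we know is the one used by Hager and Zhang [8]. It combines Zoutendijk's estimate [12] and a bound $\|d_k\|\le C\|g_k\|$ with the sufficient descent condition

$$g_k^{\mathrm T}d_k\le-c\|g_k\|^2,\quad c>0. \tag{5}$$

Condition (5) is asserted for NACG in [4, Lemma 2.1], but it can fail (Example 4.2).

Dai, Han, Liu, Sun, Yin and Yuan [5] showed how to avoid (5) for two-term methods under the strong Wolfe conditions. They multiply the direction recurrence by the new gradient, which links two consecutive directional derivatives. This leads to criteria for $\liminf\|g_k\|=0$ such as the lemma above. Their work is the closest to ours, and we borrow this device from it.

Our observation is that, for NACG, the device bounds $\|g_{k+1}\|$ by a constant times the sum of the absolute slopes of $f$ at $x_{k+1}$ along $d_k$ and $d_{k+1}$. The line search drives both slopes to zero, so the full limit follows directly. No descent lemma, divergent-series criterion or passage from a lower limit is needed.

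Section 2 recalls the method and explains how its acceleration step can be read. Section 3 contains the proof. Section 4 gives examples that mark the limits of the theorem, and Sect. 5 concludes.

## 2 The NACG method

Write $t_k$ for the parameter $t_{k_1}$ of [4], and substitute the value $t_{k_2}=t_k\|y_k\|^2/y_k^{\mathrm T}s_k$ prescribed there. The direction becomes

$$d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k, \tag{6}$$

where

$$a_k=t_k\left(\frac{y_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}s_k}-\frac{\|y_k\|^2\,s_k^{\mathrm T}g_{k+1}}{(y_k^{\mathrm T}s_k)^2}\right),\qquad b_k=t_k\frac{s_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}s_k}. \tag{7}$$

With $r_k=s_k^{\mathrm T}g_{k+1}/y_k^{\mathrm T}g_{k+1}$, the parameter is

$$t_k=\begin{cases}1-r_k,&\text{if } r_k \text{ is defined and } 0<r_k<2,\\0,&\text{otherwise.}\end{cases} \tag{8}$$

The proof uses (8) only through $|t_k|\le1$.

**Algorithm 1 (NACG)**

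Step 0. Given $x_0$, put $d_0=-g_0$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Find $\alpha_k$ and $z_k$ by the Wolfe line search (2)–(4).

Step 3. Determine a factor $\xi_k>0$ and put $x_{k+1}=x_k+\xi_k\alpha_kd_k$.

Step 4. Form $d_{k+1}$ by (6)–(8), increase $k$ by one and return to Step 1.

As in [4], the Wolfe search is defined only along descent directions. Thus $g_k^{\mathrm T}d_k<0$ for all $k$ whenever the algorithm generates an infinite sequence.

The factor chosen in [4] is

$$\xi_k=\begin{cases}-\alpha_kg_k^{\mathrm T}d_k/\bar b_k,&\text{if }\bar b_k>0,\\1,&\text{otherwise,}\end{cases} \tag{9}$$

and $\bar b_k$ has two readings.

*The printed rule* is $\bar b_k=-\alpha_ky_k^{\mathrm T}d_k$. The curvature condition, written in [4] as $g_{k+1}^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k$, gives $y_k^{\mathrm T}d_k>0$. Hence $\bar b_k<0$, $\xi_k=1$ and $x_{k+1}=z_k$. This is also the iteration for which the lemmas behind the original proof are stated [4, Lemmas 3.2 and 3.3].

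*Andrei's rule* [1], which was evidently intended, is $\bar b_k=\alpha_k(g(z_k)-g_k)^{\mathrm T}d_k$. With this rule and no further condition, the convergence theorem is false (Example 4.1).

We treat both rules together by allowing any $\xi_k>0$ that keeps the decrease in (3):

$$f_{k+1}\le f_k+\rho\alpha_kg_k^{\mathrm T}d_k. \tag{10}$$

For the printed rule, (10) is just (3), so it is no extra hypothesis. For Andrei's rule, it holds whenever the accelerated point is no worse than $z_k$. It can always be enforced by resetting $\xi_k=1$ when it fails.

## 3 Convergence analysis

The hypotheses on $f$ are those of [4, Theorem 3.1].

**Assumption (i)** The set $\Omega=\{x: f(x)\le f_0\}$ is bounded.

**Assumption (ii)** For some neighborhood $\mathcal N$ of $\Omega$ and some $L>0$,

$$\|g(x)-g(x')\|\le L\|x-x'\|,\quad x,x'\in\mathcal N. \tag{11}$$

**Assumption (iii)** For some $\mu>0$,

$$(g(x)-g(x'))^{\mathrm T}(x-x')\ge\mu\|x-x'\|^2,\quad x,x'\in\mathcal N. \tag{12}$$

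Since $\Omega$ is compact, $f$ attains its minimum $f^*$. The set $\Omega$ is also convex. Otherwise there would be points $p\ne q$ with $f(p)=f(q)=f_0$ and $f>f_0$ between them, so that $g(p)^{\mathrm T}(q-p)\ge0\ge g(q)^{\mathrm T}(q-p)$, contrary to (12). Integrating (12) along segments therefore gives the usual inequality

$$f(x')\ge f(x)+g(x)^{\mathrm T}(x'-x)+\frac\mu2\|x'-x\|^2,\quad x,x'\in\Omega. \tag{13}$$

**Theorem 3.1** *Let Assumptions (i)–(iii) hold and let $0<\rho\le\sigma<1$. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with the printed rule or, more generally, with any factors $\xi_k>0$ satisfying (10). Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof* By (3) and (10), all $x_k$ and $z_k$ lie in $\Omega$. Put $\kappa=L/\mu$, and denote the absolute slopes of $f$ at the two ends of the $k$th step by

$$\delta_k=\frac{-g_k^{\mathrm T}d_k}{\|d_k\|}=\frac{-g_k^{\mathrm T}s_k}{\|s_k\|},\qquad \eta_k=\frac{|g_{k+1}^{\mathrm T}s_k|}{\|s_k\|}.$$

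*Both slopes tend to zero.* By (4) and (11),

$$(1-\sigma)\delta_k\le\frac{(g(z_k)-g_k)^{\mathrm T}d_k}{\|d_k\|}\le L\alpha_k\|d_k\|.$$

Hence (10) gives

$$f_k-f_{k+1}\ge\rho\alpha_k\|d_k\|\delta_k\ge\frac{\rho(1-\sigma)}{L}\delta_k^2. \tag{14}$$

As $f_k$ decreases and is bounded below, $\delta_k\to0$. By (13), $0\ge f_{k+1}-f_k\ge-\delta_k\|s_k\|+\frac\mu2\|s_k\|^2$. Thus $\|s_k\|\le2\delta_k/\mu$, and

$$\eta_k\le\delta_k+L\|s_k\|\le(1+2\kappa)\delta_k\to0. \tag{15}$$

*The slopes control the gradient.* By (11) and (12), $\|y_k\|\|s_k\|/y_k^{\mathrm T}s_k\le\kappa$. Since $|t_k|\le1$, the Cauchy–Schwarz inequality applied to (7) gives

$$\|a_ks_k\|\le(\kappa+\kappa^2)\|g_{k+1}\|,\qquad \|b_ky_k\|\le\kappa\eta_k\le\kappa\|g_{k+1}\|. \tag{16}$$

In particular, $\|d_{k+1}\|\le(1+\kappa)^2\|g_{k+1}\|$. Taking the inner product of (6) with $g_{k+1}$, we find

$$\begin{aligned}\|g_{k+1}\|^2&=-g_{k+1}^{\mathrm T}d_{k+1}+a_kg_{k+1}^{\mathrm T}s_k+b_kg_{k+1}^{\mathrm T}y_k\\&\le\delta_{k+1}\|d_{k+1}\|+\eta_k\|a_ks_k\|+\kappa\eta_k\|g_{k+1}\|\\&\le(1+\kappa)^2(\delta_{k+1}+\eta_k)\|g_{k+1}\|.\end{aligned}$$

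Therefore

$$\|g_{k+1}\|\le(1+\kappa)^2(\delta_{k+1}+\eta_k)\to0. \tag{17}$$

□

Inequality (14) is Zoutendijk's estimate [12], and the bound on $\|s_k\|$ is standard in quasi-Newton theory [3]. The bounds (16) refine [4, (39) and (40)], where the gradient is replaced by a constant. Keeping the factor $\eta_k$ is what makes the quoted lemma of [4] unnecessary.

Because only $|t_k|\le1$ was used, the theorem remains true if one restarts with $t_k=0$ whenever (6) fails to be a descent direction. The same inequalities also give a rate.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, there is $\theta\in(0,1)$, depending only on $L/\mu$, $\rho$ and $\sigma$, such that $f_{k+2}-f^*\le\theta(f_k-f^*)$ for all $k$.*

*Proof* By (15) and (17), $\|g_{k+1}\|\le C(\delta_k+\delta_{k+1})$ with $C=(1+\kappa)^2(1+2\kappa)$. Taking $x'$ to be the minimizer in (13) gives $f(x)-f^*\le\|g(x)\|^2/(2\mu)$ on $\Omega$. Hence, by (14),

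$$f_{k+2}-f^*\le f_{k+1}-f^*\le\frac{C^2}{\mu}(\delta_k^2+\delta_{k+1}^2)\le K(f_k-f_{k+2}),\qquad K=\frac{\kappa C^2}{\rho(1-\sigma)}.$$

Take $\theta=K/(K+1)$. □

## 4 Numerical examples

The following examples are computed exactly and satisfy Assumptions (i)–(iii). They are not needed for the proof. The first two use the parameters $\rho=10^{-4}$ and $\sigma=0.8$ of [4], and their line searches satisfy even the strong Wolfe conditions.

**Example 4.1** (Andrei's rule can cycle without (10)) Let $n=1$ and

$$f(x)=\begin{cases}3x^2/8,&|x|\le1,\\(x^2+4|x|-2)/8,&|x|\ge1.\end{cases}$$

The derivative is continuous and piecewise linear, with slopes $\mu=1/4$ and $L=3/4$. Start at $x_0=2$, where $g_0=1$ and $d_0=-1$. The step $\alpha_0=1$ gives $z_0=1$, $f(z_0)-f_0=-7/8$ and $g(z_0)=3/4$, so (3) and (4) hold.

Andrei's rule gives $\bar b_0=1/4$, $\xi_0=4$ and $x_1=-2$. Then $r_0=2$, $t_0=0$ and $d_1=-g_1=1$. This is the mirror image of the initial state. With unit Wolfe steps we therefore have $x_k=2(-1)^k$ and $|g_k|=1$ for all $k$. So (10) cannot be dropped, or even replaced by $f_{k+1}\le f_k$.

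Mai and Johansson [9] gave an example in the same spirit for Anderson acceleration, together with a safeguard based on function values.

**Example 4.2** (Sufficient descent can fail) Apply the printed rule to

$$f(u,v)=\tfrac58(2u^2+6uv+5v^2)-8u,\qquad x_0=(0,0)^{\mathrm T}.$$

Here $d_0=(8,0)^{\mathrm T}$ and $g_0^{\mathrm T}d_0=-64$. The step $\alpha_0=1/10$ gives $f_1-f_0=-28/5$, $g_1=(-6,3)^{\mathrm T}$ and $g_1^{\mathrm T}d_0=-48$, so it is a Wolfe step. From $s_0=(4/5,0)^{\mathrm T}$ and $y_0=(2,3)^{\mathrm T}$ we obtain $t_0=-3/5$, $a_0=-27/2$ and $b_0=9/5$. Thus

$$d_1=(-6/5,\,12/5)^{\mathrm T},\qquad g_1^{\mathrm T}d_1=72/5>0,$$

and the iteration cannot continue without a restart. The derivation of (5) in [4] multiplies an inequality by $t_k$, which may be negative.

**Example 4.3** (The value $\sigma=1$ must be excluded) The parameter range printed in [4] includes $\sigma=1$. Take this value with $\rho=10^{-4}$, $f(x)=x^2/2$, $x_0=1$, $\xi_k=1$ and $\alpha_k=2^{-k-2}$. Then $t_k=0$, conditions (3) and (4) hold, and

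$$g_k=x_k=\prod_{j<k}(1-\alpha_j)\ge1-\sum_{j\ge0}\alpha_j=\tfrac12.$$

## 5 Conclusions

Under Assumptions (i)–(iii) and with $\sigma<1$, the convergence of every infinite NACG sequence satisfying (10) follows from two facts. The slopes at both ends of each step tend to zero, and by (17) they control the whole gradient. This proves the theorem of [4] for the printed method with the standard Wolfe line search, and it gives a linear rate. The same proof applies to Andrei's acceleration when the Armijo decrease is kept. Without a safeguard, that version need not converge.
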